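# Incentive-compatible Collusion against Finite Blocks: One Colluder versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick proposed that a transaction fee mechanism need only resist collusion that is itself incentive-compatible and individually rational, and solved the single bidder case. We ask whether this refinement overcomes the impossibility results for finite blocks. We consider anonymous, possibly randomized mechanisms with public bids and block size $k$. There are $n$ users, each independently active with probability $q<1$, with values drawn independently from a continuous positive density on $[0,1]$. A collusion must be incentive-compatible ex post for the miner, and in the Bayesian sense for the users.

With two colluding users, the impossibility survives. Every Bayesian incentive-compatible mechanism either fills only an $O(q)$ fraction of the block in expectation, which is tight, or admits a collusion that strictly benefits the miner and every type of both users. For regular values, the nontrivial deterministic truthful mechanisms that resist for every $n$ are, up to null sets, the collusion-free single bidder prices offered in unlimited supply.

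With one colluding user, the refinement does help. For regular values and expected demand proportional to $k$, truthful resistant mechanisms can attain a $1-o(1)$ fraction of the optimal welfare if $\log n=o(k\log k)$, and only an $o(1)$ fraction if $\log n=\omega(k\log k)$.

## 1 Introduction

A transaction fee mechanism (TFM) should be truthful for users, give the miner no reason to deviate, and resist collusion between them [16]. Chung & Shi [4] found two barriers to this goal. A truthful mechanism that resists side contracts pays the miner nothing, and if the block is finite it cannot serve users at all. Related barriers hold for off-chain agreements among all users [3, 9].

These results let the colluders act as a single agent who knows all of their values. Ferreira, Gafni & Resnick [7] observe that colluders may lie to one another, and so count only collusions that are incentive-compatible (IC) and individually rational (IR). For a single bidder with a regular distribution, they show that every posted price between the burn and the monopoly price is then collusion-free. This removes the revenue barrier. Ganesh, Thomas & Weinberg [10] raise the same objection, and suggest that colluding users should be modeled as playing a Bayes–Nash equilibrium of their contract.

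A single bidder never competes for space, so the finite block barrier remains to be understood. Is it also an artifact of trust? Two examples suggest that the answer depends on the size of the coalition.

**Example 1.1 (Buying out the miner, informal).** Alice and Bob have independent values, uniform between 0 and 10 USD. One slot is offered for 5 USD, with a coin toss if both accept. The miner expects 3.75 USD, and a user with value $v\ge5$ expects $\frac34(v-5)$. A second-price auction with reserve 4 would raise 4.08 USD and give this user $(v^2-16)/20$, which is more. As noted in [7], such an auction is not an IC collusion, since the miner would add fake bids.

*However*, Alice and Bob can pay the miner a flat 4 USD and keep the proceeds of the auction. They can split the proceeds so that neither one's report affects their own expected share. The miner now has nothing to gain from fake bids, and everyone prefers to sign.

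**Example 1.2 (Paying the miner for congestion, informal).** Suppose that only Alice colludes, and that a posted price is rationed by lottery. She can pay the miner a cent to drop her rivals, which requires no trust.

*However*, the protocol can give the miner a small tip for every bid that enters the lottery. If the winning probability falls slowly enough as bids are added, dropping rivals costs the miner more than Alice will pay. A trusting coalition would exploit the tip by having Alice overbid when her value is just below the price. An IC collusion cannot profit from this, because it would have to extend the same discount to all of her higher types.

Several earlier results concern trusting coalitions with two users. Goldberg & Hartline [12] show that such coalitions force posted prices in classical auctions. Shi, Chung & Wu [17] prove a finite block impossibility for them under Bayesian incentives, even with hidden bids. Gafni [8] reduces general side contracts to ones where one user moves and another benefits, a pattern that our proof also uses.

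Without trust, earlier results point in the positive direction. Che & Kim [2] show that collusion among privately informed agents can often be neutralized. Ganesh, Thomas & Weinberg [11] construct finite block mechanisms, for bounded regular values, in which the miner gains nothing from any off-chain mechanism. There, all users respond to the miner's offer. Here, as in [4, 7], users outside the coalition keep bidding as before. Banchio, Skrzypacz & Yang [1] study secret deals between an auctioneer and one bidder in the setting of credible auctions.

### 1.1 Our Results

We consider anonymous, possibly randomized mechanisms and $n$ users. Each user is active with probability $q<1$, and values are i.i.d. with a continuous positive density $f$ on $[0,1]$. The natural regime for a blockchain has many accounts, of which only a small fraction transact in a given block.

- **Two colluders restore the impossibility (Theorem 4.2).** A Bayesian incentive-compatible mechanism that resists the miner and two users includes at most $8qk\max f$ transactions in expectation. Up to a constant, this is what one gets by reserving a $k/n$ share of a slot for every account, active or not. The theorem needs neither dominant strategies, miner incentive-compatibility, nor regularity. It also covers first-price auctions in symmetric equilibrium.
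- **Posted prices are the only deterministic solution (Theorem 4.4, Corollary 4.5).** A resistant dominant-strategy mechanism treats each bid as if it were alone, on almost all profiles with at most $n-2$ bids. For regular values, this extends the characterization of [7] to deterministic mechanisms that resist for every $n$, and shows that they need unlimited supply.
- **One colluder can be resisted, up to a threshold (Theorem 5.2).** For regular values and expected demand proportional to $k$, near-optimal welfare is attainable when $\log n=o(k\log k)$. The mechanism is incentive-compatible for users and the miner, has positive revenue, and uses a trusted lottery over all submitted bids. When $\log n=\omega(k\log k)$, every resistant dominant-strategy mechanism has a vanishing welfare ratio.

Our collusions are Bayesian for the colluding users, as in [10, 14], whereas [7] imposes the users' conditions ex post. The positive results hold for both notions. The negative results above are for the Bayesian notion. Appendix A proves an analogue of Theorem 4.4 for the ex-post notion when all users are known to be active. Remark 2.6 states the case that we leave open.

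## 2 Model and Preliminaries

### 2.1 Transaction Fee Mechanisms

Bids lie in $[0,1]$, and a bid of $0$ stands for no bid.

**Definition 2.1 (Mechanism).** A mechanism assigns to every finite bid vector $\mathbf b$ inclusion probabilities $x_i(\mathbf b)$, expected payments $p_i(\mathbf b)$, and an expected total burn $\beta(\mathbf b)$. These are Borel functions, and the protocol tosses its coins after the bids are fixed. We require:

- *Anonymity:* permuting the bids permutes the outcome. Zero bids receive nothing and affect nothing.
- *Individual rationality and burn balance:* $0\le p_i\le b_ix_i$ and $0\le\beta\le\sum_ip_i$.
- *Block size* $k\in\{1,2,\dots,\infty\}$: $\sum_ix_i\le k$.

The miner's revenue is $R(\mathbf b)=\sum_ip_i(\mathbf b)-\beta(\mathbf b)$.

The $n$ users have independent values. With probability $q$ a user is *active*, and her value is drawn from $F$. Otherwise her value is $0$. We write $F_q=1-q+qF$, and assume $0<q<1$ except in Appendix A. As in [7], welfare is the expected total value of the included transactions.

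The density $f$ of $F$ is continuous and positive on $[0,1]$, with extreme values $f_{\min}$ and $f_{\max}$. Let
$$h(v)=\frac{1-F(v)}{f(v)},\qquad \psi_\lambda(v)=v-(1-\lambda)h(v)\quad(0\le\lambda\le1).$$
Thus $\psi_0$ is Myerson's virtual value and $\psi_1$ is the value itself. We call $F$ *regular* if $\psi_0$ is strictly increasing. In that case $\mu(\beta)=\psi_0^{-1}(\beta)$ is the unique monopoly price for a burn $\beta\in[0,1)$.

### 2.2 The TFM Desiderata

A mechanism is *DSIC* if bidding one's value is optimal against all bids of the others. It is *BIC* if this is optimal in expectation against truthful others. It is *MMIC* if, at every profile, the miner cannot gain by omitting bids and adding fake bids whose fees she pays.

Let $X(v)$ and $U(v)$ be the inclusion probability and expected utility of a user with value $v$. By Myerson's lemma [15], in a BIC mechanism $X$ is nondecreasing and $U(v)=\int_0^vX$. In a DSIC mechanism, the same holds for every fixed profile of the other bids.

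**Remark 2.2.** Consider a non-truthful anonymous auction with a symmetric equilibrium in which inactive users stay out and nobody pays more than the value she receives. The revelation principle turns it into a BIC mechanism. A collusion against that mechanism can be run in the original auction by sampling each outsider's value conditionally on her bid. So our results for BIC mechanisms apply, for example, to first-price auctions with a burnt reserve.

### 2.3 Incentive-Compatible and Individually-Rational Collusion

Users $1,\dots,c$ are the *members* of the coalition. The others are *outsiders*, and $\mathbf s$ denotes their truthful bids.

**Definition 2.3 (Moves and contracts).** A *move* at $\mathbf s$ is a bid vector consisting of an arbitrary bid for each member, either $s_j$ or $0$ for each outsider $j$, and finitely many fake bids. For a move, $y_i$ is the inclusion probability of member $i$, and $G$ is the outsiders' total payment minus the burn.

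A *contract* is a Borel rule that takes the members' reports $\mathbf v$, the bids $\mathbf s$, and its own coins. It selects a move and a net charge $\pi_i$ for each member, with $G$ and $\pi_i$ bounded. A member with value $v_i$ gets $v_iy_i-\pi_i$, and the miner gets $Z=G+\sum_i\pi_i$. All quantities are averaged over the coins. *Honest play* submits $(\mathbf v,\mathbf s)$ and sets $\pi_i=p_i$.

The net charge includes the member's on-chain fee, so side transfers sum to zero at every profile. We write $X_i(v)$ and $U_i(v)$ for member $i$'s inclusion probability and expected utility under a contract.

**Definition 2.4 (IC collusion).** A contract is an *IC collusion* if:

- **(M)** At every profile, the miner cannot gain by tampering with the contract's input. She may replace reports or bids by $0$, append fake bids, and forge bids in the name of outsiders. She pays the fees of the bids she invents.
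- **(B)** For every member and every value, reporting truthfully maximizes her expected utility, and this utility is nonnegative.

A contract may treat appended coordinates in any way. Ours discard them.

**Definition 2.5 (Resistance).** A contract is *profitable* if the miner and every member strictly prefer it to honest play in expectation. It is *interim profitable* if, in addition, $U_i(v)>U(v)$ for every member $i$ and every $v\in[0,1]$.

A mechanism is *$c$-resistant* if it admits no profitable IC collusion with at most $c$ members. It is *weakly $c$-resistant* if it admits no interim profitable one.

**Remark 2.6 (Comparison with [7]).** Profitability is the strict form of the ex-ante IR condition of [7]. There are three other differences. We allow contracts to toss coins. We let the miner forge outsiders' bids, which makes (M) harder to satisfy. Finally, [7] requires (B) at every profile rather than in expectation.

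We can keep (B) ex post in two situations: when a risk-neutral third party balances the budget in expectation (Remark 3.3), and when tampering is visible because all users are known to be active (Appendix A). We do not know whether the negative results hold for collusions that are simultaneously ex post for the users, exactly budget-balanced, and robust to forgery. Our contracts also read the outsiders' bids, so the negative results do not cover encrypted bids.

## 3 From Incentive-Compatible Collusion to Virtual Values

We show that a resistant mechanism must also resist a *trusting* coalition whose values are replaced by virtual values. That privately informed coalitions maximize a virtual surplus is an idea of Laffont & Martimort [14]. The use of a measure to price type-dependent participation constraints follows Jullien [13]. We need a version that assumes no continuity of the mechanism and accounts for the miner's incentives.

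**Definition 3.1.** Let $c\in\{1,2\}$. A contract is *monotone* if each $y_i(\mathbf v,\mathbf s)$ is nondecreasing in $v_i$, and for some constant $L\in\mathbb R$,
$$\pi_i(\mathbf v,\mathbf s)=v_iy_i(\mathbf v,\mathbf s)-\int_0^{v_i}y_i(z,\mathbf v_{-i},\mathbf s)\,dz-L.$$
If $c=1$, we also require $Z(v,\mathbf s)\ge Z(0,\mathbf s)$ for all $v,\mathbf s$.

Monotone contracts are closed under mixing. Truthful reporting is dominant in them, and each member's utility is at least $L=U_i(0)$ at every profile. The next lemma supplies (M), using the expected externality transfers of [5] in the way they are used to insure a seller in [2, 6].

**Lemma 3.2.** *For every monotone contract with $L\ge0$, there is an IC collusion with the same functions $U_i$ and the same expected miner utility.*

*Proof.* Let $Z_1(v_1)$ be the expectation of $Z$ over all values other than $v_1$. The miner pays member 1 the extra amount $Z-Z_1(v_1)$. If $c=2$, she also pays member 2 the amount $Z_1(v_1)-\mathbb E Z$. Whatever a member reports, her extra payment has mean zero. So (B) holds and expected utilities are unchanged.

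If $c=2$, the miner is left with the constant $\mathbb EZ$ on every input. If $c=1$, she is left with $Z_1(v_1)$, which does not depend on $\mathbf s$ and is at least $Z_1(0)$. In both cases, invented bids only cost her their fees. ∎

**Remark 3.3.** Alternatively, a third party can pay the miner $\mathbb EZ$ and collect $Z$. It breaks even in expectation, and both (M) and (B) hold at every profile. The results of Sections 4 and 5 therefore also hold for this notion of collusion.

For a bounded function $\psi$, define the *$\psi$-score* of a move at $(\mathbf v,\mathbf s)$ as
$$G+\sum_{i\le c:\ v_i>0}\psi(v_i)\,y_i .$$
For a probability measure $\Lambda$ on $[0,1]$, let
$$\theta_\Lambda(v)=v+\frac{F_q(v)-\Lambda([0,v])}{qf(v)}.$$

Suppose truthful reporting is optimal in expectation under a contract. Then $U_i(v)=U_i(0)+\int_0^vX_i$, and so
$$\int U_i\,d\Lambda-\int U_i\,dF_q=\int_0^1X_i(v)\big(F_q(v)-\Lambda([0,v])\big)\,dv.$$
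Since $\mathbb EZ=\mathbb EG+\sum_i\mathbb E[v_iX_i(v_i)-U_i(v_i)]$, we get
$$\mathcal L_\Lambda:=\mathbb EZ+\sum_{i\le c}\int U_i\,d\Lambda=\mathbb E[\theta_\Lambda\text{-score}].\tag{1}$$
For $\Lambda=\lambda F_q+(1-\lambda)\delta_0$, where $\delta_0$ is the point mass at $0$, we have $\theta_\Lambda=\psi_\lambda$.

**Lemma 3.4.** *Suppose a mechanism is BIC and, for some $\lambda\in[0,1]$, honest play maximizes the $\psi_\lambda$-score for $c$ members at every profile. Then no contract with $c$ members that satisfies (B) is profitable. If $\lambda>0$, no such contract helps one party in expectation without hurting another.*

*Proof.* Take $\Lambda=\lambda F_q+(1-\lambda)\delta_0$. Since $U_i(0)\ge0=U(0)$, such a contract would have a larger $\mathcal L_\Lambda$ than honest play. This contradicts (1). ∎

For the converse, call honest play *$\psi$-optimal for $c$ members* if, for every Borel rule assigning a move to each $(\mathbf v,\mathbf s)$, the rule's $\psi$-score is almost surely at most the honest $\psi$-score.

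**Lemma 3.5.** *Let the mechanism be BIC.*

1. *Let $c=2$. If no monotone contract is interim profitable, then honest play is $\psi$-optimal for some continuous nondecreasing $\psi$ on $[0,1]$ with $\psi(1)\ge1$.*
2. *Let $c\in\{1,2\}$ and let $F$ be regular. If no monotone contract with $L\ge0$ is profitable, then honest play is $\psi_\lambda$-optimal for some $\lambda\in[0,1]$.*

By Lemma 3.2, the first hypothesis follows from weak 2-resistance, and the second from $c$-resistance. The proof is also valid for $q=1$.

*Proof.* **Separation.** For a monotone contract, let $\Delta_0$ be the miner's expected gain and let $\Delta(v)=\sum_{i\le c}(U_i(v)-U(v))$. The pairs $(\Delta_0,\Delta)$ form a convex subset of $\mathbb R\times C[0,1]$. Permuting the members' roles at random gives each of them the gain $\Delta/c$.

In case 1, this set therefore misses the open cone $\{\Delta_0>0,\ \min\Delta>0\}$. By the Hahn–Banach and Riesz theorems, there are a number $a\ge0$ and a nonnegative measure $\Lambda$, not both zero, such that $a\Delta_0+\int\Delta\,d\Lambda\le0$ on the set.

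In case 2, we separate the triples $(\Delta_0,\int\Delta\,dF_q,\Delta(0))$ from the open positive orthant. This gives the same inequality, with $\Lambda$ a nonnegative combination of $F_q$ and $\delta_0$.

The constant $L$ is a free real parameter, and its coefficient in the inequality is $c(\Lambda([0,1])-a)$. This coefficient must vanish, so we may normalize $a=\Lambda([0,1])=1$. Hence every monotone contract satisfies
$$\mathcal L_\Lambda(\text{contract})\le\mathcal L_\Lambda(\text{honest}).\tag{2}$$

**Ironing.** Write $\theta=\theta_\Lambda$. In case 2, let $\psi=\theta=\psi_\lambda$. In case 1, we iron as in [15]. Let $\Theta(u)=\int_0^u\theta(F^{-1}(z))\,dz$, and let $\bar\Theta$ be its greatest convex minorant. Both are Lipschitz, and they agree at $0$ and $1$.

The function $\theta$ has one-sided limits and jumps only downward. So at an interior point where $\bar\Theta=\Theta$, the one-sided derivatives satisfy
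$$\bar\Theta'_-\ge\Theta'_-\ge\Theta'_+\ge\bar\Theta'_+\ge\bar\Theta'_-.$$
Elsewhere $\bar\Theta$ is locally affine. Thus $\bar\Theta$ is differentiable, and being convex, it has a continuous derivative. Let $\psi=\bar\Theta'\circ F$, extended continuously to $[0,1]$. It is nondecreasing, and $\psi(1)\ge\theta(1^-)\ge1$.

For bounded nondecreasing $X$, integration by parts gives
$$\int X(\theta-\psi)\,dF=-\int(\Theta-\bar\Theta)(F(v))\,dX(v)\le0.$$
Equality holds if $X(v)$ depends only on $\psi(v)$ for $v>0$, because $\psi$ is constant on each interval where the last integrand is positive. In both cases, (1) now yields
$$\mathcal L_\Lambda(\text{honest})\le\mathbb E[\text{honest }\psi\text{-score}].\tag{3}$$

**Sampled menus.** Let $m(\mathbf v,\mathbf s)$ be a Borel rule with bounded $G$. Define $w(v)=\max\{\psi(v),0\}$ for $v>0$, and $w(0)=0$. Consider the following contract.

1. Draw $J$ independent profiles $\mathbf v^1,\dots,\mathbf v^J$ of the members' values from the prior.
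2. At $(\mathbf v,\mathbf s)$, choose the first of the moves $m(\mathbf v^j,\mathbf s)$ that has the largest $w$-score at $(\mathbf v,\mathbf s)$.
3. For each member with $w(v_i)=0$, replace her bid by an equal fake bid.
4. Charge as in Definition 3.1, with $L=0$.

By anonymity, the third step sets that member's $y_i$ to zero, and leaves $G$ and the other member's inclusion probability unchanged. The resulting $y_i$ depends on $v_i$ only through $w(v_i)$. Adding the optimality inequalities for two different weights shows that it is nondecreasing.

If $c=1$, we are in case 2, so $w$ is continuous and $w(v)\le v$. For fixed samples and $\mathbf s$, the function $y_1$ is a step function, and $Z$ is constant between its jumps. At a jump of size $\varepsilon$ at $z$, continuity of the maximal score shows that $G$ falls by $w(z)\varepsilon$, while $\pi_1$ rises by $z\varepsilon$. So $Z$ is nondecreasing in $v$. In both cases, the contract is monotone.

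By (1) and the equality case of ironing, its $\mathcal L_\Lambda$ is its expected $\psi$-score. This is the expected largest $w$-score in the menu.

Now fix $\mathbf s$ and let $J\to\infty$. The vector $(\mathbf y,G)$ of $m(\mathbf v,\mathbf s)$ lies almost surely in the support of its own law, and the sampled vectors are almost surely dense in that support. So the largest $w$-score increases to a limit that is at least the $w$-score of $m$, and hence at least its $\psi$-score. With (2), (3) and bounded convergence,
$$\mathbb E[\psi\text{-score of }m]\le\mathbb E[\text{honest }\psi\text{-score}].$$

Finally, take an arbitrary Borel rule. Let $m$ follow it where it strictly beats honest play, and play honestly elsewhere. This $m$ has bounded $G$, since $G\le n$ and its score is at least the honest one. The last inequality shows that the rule beats honest play with probability zero. ∎

We will use $\psi$-optimality through four deviations. From now on we delete zero bids, and "almost every" (a.e.) refers to Lebesgue measure on $(0,1]^N$. For a set $T$ of bidders, let
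$$D_i(\mathbf b)=\psi(b_i)x_i(\mathbf b)-p_i(\mathbf b),\qquad W_T(\mathbf b)=R(\mathbf b)+\sum_{i\in T}D_i(\mathbf b).$$
Thus $W_T$ is the honest score when $T$ is the set of active members.

Suppose $|T|\le c$ and $N-|T|\le n-c$. With positive probability, exactly $|T|$ members and $N-|T|$ outsiders are active. By anonymity and Fubini's theorem, the following hold for a.e. $\mathbf b\in(0,1]^N$ and a.e. $v$:

- **(Rebid)** $W_T(\mathbf b)\ge W_T(v,\mathbf b_{-i})+(\psi(b_i)-\psi(v))\,x_i(v,\mathbf b_{-i})$ for $i\in T$.
- **(Omit)** $W_T(\mathbf b)\ge W_{T\setminus O}(\mathbf b_{-O})$ for every set $O$ of bidders.
- **(Fake)** $W_T(\mathbf b)\ge W_T(\mathbf b,v)-v$, since a fake bid $v$ pays at most $v$.
- **(Replace)** $\psi(b_i)x_i(\mathbf b)\ge0$ for $i\in T$, since her bid can be replaced by an equal fake bid.

Say that $A:(0,1]\to\mathbb R$ *supports* $x:(0,1]\to[0,1]$ if, for a.e. $(v,v')$,
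$$\psi(v)x(v)+A(v)\ge\psi(v)x(v')+A(v').$$
We need an almost-everywhere form of revenue equivalence.

**Lemma 3.6.** *Let $\psi$ be continuous and nondecreasing. If measurable functions $A$ and $A'$ both support a measurable $x$, then $A-A'$ is a.e. constant.*

*Proof.* Let $e=A-A'$. Adding the inequalities for $A$ and $A'$ in opposite directions gives, for a.e. pair,
$$|e(v)-e(v')|\le(\psi(v)-\psi(v'))(x(v)-x(v')).\tag{4}$$
Draw an infinite i.i.d. uniform sequence. Almost surely it is dense and all its pairs satisfy (4). Let $v<v'$ be its first two points, sorted. If $\psi(v)=\psi(v')$, then $e(v)=e(v')$.

Otherwise, fix $\varepsilon>0$. By continuity and density, the sequence contains a chain from $v$ to $v'$ along which each increment of $\psi$ lies in $(0,\varepsilon)$. By (4), the increments of $x$ along the chain are nonnegative, and they sum to at most $1$. So $|e(v)-e(v')|\le\varepsilon$. Hence $e$ agrees almost surely at two independent uniform points. ∎

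## 4 The Two Colluder Case

We first show that a resistant mechanism must charge a two-part tariff. The other bids may change a user's inclusion probability, but her payment must then change at exactly the rate $\psi(b_i)$. Payments of a similar form are sufficient for collusion-proofness in [2]. Here they turn out to be necessary.

**Proposition 4.1.** *Let $n\ge3$, and let the mechanism be BIC and weakly 2-resistant. With $\psi$ from Lemma 3.5(1), there is a function $d$ such that*
$$p_i(\mathbf b)=\psi(b_i)\,x_i(\mathbf b)-d(b_i)$$
*for every $i$ and a.e. $\mathbf b$ with at most $n-2$ bids.*

*Proof.* Fix $N\le n-2$ and two bidders $i\ne j$. For a.e. $\mathbf b_{-i}$, regard all quantities as functions of $b_i$. By (Rebid) with $T=\{i\}$, the function $R-p_i$ supports $x_i$. By (Rebid) with $T=\{i,j\}$, so does $R-p_i+D_j$.

By Lemma 3.6, $D_j$ is a.e. independent of $b_i$. Integrating out the coordinates $i\ne j$ one at a time gives $D_j(\mathbf b)=d_N(b_j)$ a.e. This is trivially true for $N=1$ as well. By anonymity, $d_N$ does not depend on $j$.

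Now let $2\le N\le n-2$, and let $\mathbf b$ have $N-1$ bids. By (Omit) and (Fake), for both $T=\emptyset$ and $T=\{j\}$,
$$0\le W_T(\mathbf b,v)-W_T(\mathbf b)\le v\quad\text{for a.e. }(\mathbf b,v).\tag{5}$$
Since $W_{\{j\}}-W_\emptyset=D_j$, we get $|d_N(b_j)-d_{N-1}(b_j)|\le v$. As $v$ can be arbitrarily small, $d_N=d_{N-1}$ a.e. ∎

For the highest type, the rate $\psi(1)$ is at least her value. She therefore gains nothing when competition is light, and her utility is no greater than it is when almost every account bids against her.

**Theorem 4.2.** *Let $n\ge3$ and $k<\infty$. In every BIC, weakly 2-resistant mechanism,*
$$U(v)\le\frac{k}{n-2}+nq^{\,n-2}\qquad\text{for all }v\in[0,1],$$
*and the expected number of included transactions is at most $8f_{\max}\,qk$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,\varepsilon)$ such that $\psi\ge1-\varepsilon$ on $I=[1-\eta,1]$. Draw $n-2$ bids independently and uniformly from $I$. By anonymity, $\mathbb E x_1\le k/(n-2)$.

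Payments are nonnegative, so Proposition 4.1 gives $d(b_1)/\psi(b_1)\le x_1(\mathbf b)$ almost surely. Hence $d(v)/\psi(v)\le k/(n-2)$ on a subset of $I$ of positive measure.

For a.e. $v$ in this subset, and a.e. profile of at most $n-3$ other bids, a user with value $v$ has utility
$$vx_i-p_i=v\,\frac{d(v)}{\psi(v)}+\Big(\frac v{\psi(v)}-1\Big)p_i\le\frac k{n-2}+\frac\varepsilon{1-\varepsilon}.$$
The probability that at least $n-2$ of the other users are active is at most $nq^{n-2}$, and utility never exceeds $1$. Since $U$ is continuous and nondecreasing, letting $\varepsilon\to0$ proves the first claim.

The expected number of included transactions is
$$nq\int X\,dF\le nqf_{\max}U(1)\le f_{\max}\,q\Big(\frac{nk}{n-2}+n^2q^{\,n-2}\Big).$$
For $q\le\frac12$, the expression in parentheses is at most $3k+\frac92\le8k$. For $q>\frac12$ the claim is trivial, since $f_{\max}\ge1$. ∎

In particular, if the block size and the expected demand $nq$ are fixed, throughput tends to zero as the number of accounts grows. The theorem concerns exact resistance, and does not bound the size of the colluders' gain.

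**Example 4.3 (Tightness).** Let $n\ge k$. Given $N$ positive bids, include each for free with probability $k/\max\{n,N\}$. This mechanism is DSIC and MMIC. Every move has $G=0$ and $y_i\le k/n$, so the mechanism is $n$-resistant by Lemma 3.4 with $\lambda=1$. It has $U(1)=k/n$, and includes $qk$ transactions in expectation.

Under dominant strategies, a two-part tariff leaves no room for any interaction between bids. Write $x(v),p(v),\beta(v),R(v)$ for the outcome of a lone bid $v$.

**Theorem 4.4.** *Let $n\ge3$, and let the mechanism be DSIC and weakly 2-resistant. For a.e. $\mathbf b$ with at most $n-2$ bids,*
$$x_i(\mathbf b)=x(b_i),\qquad p_i(\mathbf b)=p(b_i),\qquad\beta(\mathbf b)=\sum_i\beta(b_i).$$
*In particular, $x(v)\le k/(n-2)$ for a.e. $v$.*

*Proof.* Take a.e. profile $\mathbf s$ of at most $n-3$ other bids, and let
$$Y(v)=\int_0^v\big(x_i(z,\mathbf s)-x(z)\big)\,dz,\qquad g(v)=v-\psi(v).$$
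By Myerson's lemma, $D_i=\int_0^vx_i-g(v)x_i$. Proposition 4.1 says that $D_i$ is the same with and without $\mathbf s$. Therefore
$$Y=gY'\ \text{ a.e.},\qquad Y(0)=0,\qquad g(1)\le0.\tag{6}$$

We claim that $Y\equiv0$. Since $|Y'|\le1$ and $Y,g$ are continuous, $|Y|\le|g|$ everywhere. Suppose $I$ is a connected component of $\{v\in[0,1]:Y(v)\ne0\}$. Then $Y$ vanishes at its left endpoint, $g$ has a constant nonzero sign on $I$, and $(Y^2)'=2Y^2/g$ a.e. on $I$.

If $g<0$ on $I$, then $Y^2$ decreases from zero, which is impossible. If $g>0$ on $I$, then $Y^2$ increases, so $Y$ is nonzero at the right endpoint. This forces $1\in I$, contradicting $g(1)\le0$. So $Y\equiv0$, which proves the claims for $x_i$ and $p_i$.

Both $R(v,\mathbf s)-p(v)$ and $R(v)-p(v)$ now support $x$. By Lemma 3.6, $R(v,\mathbf s)-R(v)$ is a.e. constant in $v$. Letting $v\to0$, and using (5) and $0\le R(v)\le v$, the constant is $R(\mathbf s)$. By induction $R$ is additive, and hence so is $\beta$.

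Finally, $\sum_{i\le n-2}x(b_i)\le k$ for a.e. $\mathbf b$, which gives the last claim. ∎

A protocol is not usually tuned to the number of accounts. If it must resist for every $n$, the single bidder solutions of [7] are the only deterministic ones. Here *deterministic* means $x_i\in\{0,1\}$ a.e., and *nontrivial* means that, for some $n$, a bid is included with positive probability.

**Corollary 4.5.** *Let $F$ be regular. Suppose a nontrivial deterministic DSIC mechanism is weakly 2-resistant for every $n$. Then $k=\infty$, and the mechanism agrees a.e. with a posted price $r<1$ that includes every positive bid of at least $r$ and burns a constant $\beta_0$ per included bid, where*
$$0\le\beta_0\le r\le\mu(\beta_0).$$
*Conversely, every such posted price is DSIC, MMIC and $n$-resistant for every $n$.*

*Proof.* Theorem 4.4, applied with $n$ large, shows that every bid is a.e. treated as a lone bid. By monotonicity and nontriviality, $x$ is a threshold function with threshold $r<1$, and the price is $r$. Also $k\ge n-2$ for every $n$, so $k=\infty$.

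The function $R-p=-\beta$ supports $x$. So $\beta$ equals a constant $\beta_0$ a.e. above $r$, and $0\le\beta_0\le r$ by burn balance.

If $r>\mu(\beta_0)$, take $n=1$ and use the discount from [7]. When the report is at least $\mu(\beta_0)$, submit a fixed winning bid with burn $\beta_0$ and charge $\mu(\beta_0)$. Otherwise submit nothing. This contract is monotone, strictly helps the miner, and hurts no type. Adding a small $L>0$ makes it interim profitable, contradicting weak resistance by Lemma 3.2.

Conversely, DSIC and MMIC are immediate. Since $\psi_0(r)\le\beta_0\le\psi_1(r)$, some $\lambda$ has $\psi_\lambda(r)=\beta_0$. An included active member adds $\psi_\lambda(v_i)-\psi_\lambda(r)$ to the score. An included outsider adds $r-\beta_0\ge0$, and any other included bid adds $-\beta_0\le0$. So honest play maximizes the score for every coalition, and Lemma 3.4 applies. ∎

## 5 The Single Colluder Case

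Proposition 4.1 needs one member who moves and another who is affected. With a single member, the mechanism of Example 1.2 can be made to work. It resembles the posted price with random selection of [17], where cryptography prevents the miner from omitting bids. We use tips instead, at the cost of leaving slots empty in congested blocks. Calibrated inclusion probabilities for bounded values also appear in the position auctions of [11].

**Proposition 5.1.** *Let $F$ be regular and $r\in(0,1)$. Suppose $h(r)>1/k$, $n\ge k$, and*
$$\ln n\le\frac{rk}4\,\ln\frac{rk}8 .$$
*There is a DSIC, MMIC, 1-resistant mechanism with block size $k$ and the following property. Whenever at most $k$ bids are at least $r$, it includes all of them at price $r$ and pays the miner $1/k$ for each.*

*Proof.* The hypothesis implies $rk\ge8$. Put $\gamma=4/(rk)\le\frac12$ and $C=8/r$, so that $Cn^\gamma\le k$. Define
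$$a_m=\begin{cases}1&m\le k,\\ \max\{(1-1/k)^{m-k},\ Cm^{\gamma-1}\}&k<m\le n,\\ na_n/m&m>n,\end{cases}\qquad R_m=\frac1k\sum_{j=1}^{\min\{m,n\}}a_j .$$
Call a bid *eligible* if it is at least $r$. If $m$ bids are eligible, each is included with probability $a_m$ and pays $r$ when included. The miner receives $R_m$ in expectation, and the rest is burnt. This is DSIC, because the price is fixed and an eligible user cannot affect her own lottery.

**Feasibility.** We have $ma_m\le k$, since $(1+j/k)(1-1/k)^j\le1$ and $Cn^\gamma\le k$. The sequence $a_m$ is nonincreasing, so $R_m$ is nondecreasing and concave. Since $m/(m+1)\ge1-1/k$ for $m\ge k$, we also have
$$a_m-a_{m+1}\le a_m/k\qquad(1\le m<n).\tag{7}$$

Next, $R_m\le rma_m/2$ for all $m$, which gives burn balance. This is clear for $m\le k$. For $k<m\le n$,
$$R_m\le\frac1k\Big(2k+\frac{Cm^\gamma}\gamma\Big)=2+\frac r4Cm^\gamma\le\frac r2Cm^\gamma\le\frac r2ma_m .$$
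For $m\ge n$, both $R_m$ and $ma_m$ are constant.

**MMIC.** Let $N'\in\{N-1,N\}$ and $0\le m<N'$. By concavity,
$$\frac{R_{N'}-R_m}{N'-m}\le\frac{R_{N'}}{N'}\le\frac{rNa_N}{2N'}\le ra_N.\tag{8}$$
A miner who keeps $m$ real eligible bids and adds $N-m$ fake ones gets $R_N-(N-m)ra_N\le R_m$. Since $R_m$ is nondecreasing, the mechanism is MMIC.

**Resistance.** Choose $\lambda\in(0,1)$ with $(1-\lambda)h(r)=1/k$, so that $\psi_\lambda(r)=r-1/k>0$. Let $w$ be the member's weight in the score, which is $\psi_\lambda(v)$ if she is active and $0$ otherwise. Put $e=w-\psi_\lambda(r)$ and $e^+=\max\{e,0\}$. Then $e\le1$, and $e\ge0$ exactly when $v\ge r$. With $M\le n-1$ eligible outsiders, the honest score is $R_M+e^+a_{M+1}$.

Consider a move that keeps $m\le M$ of these outsiders and adds $j$ eligible fake bids. If the member's bid is not eligible, the score is at most $R_m$ by (8). If it is eligible, let $N=m+j+1$. Using $R_N\le R_{N-1}+a_N/k$ and then (8), the score is
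$$(w-r)a_N+R_N-jra_N\ \le\ ea_N+R_{N-1}-jra_N\ \le\ e^+a_{m+1}+R_m .$$
By (7) and $e^+\le1$, the right side is nondecreasing in $m$ for $m\le n-1$. So honest play maximizes the score, and Lemma 3.4 applies. ∎

Here $\lambda>0$ and (M) was not used. So the mechanism resists one colluder even if the miner can commit and only one of the two parties is required to gain.

The restriction on $n$ reflects a real obstacle. Tips accumulate as bids are added, and they must be paid out of the fees of at most $k$ transactions. We show that this limits every DSIC mechanism at the same scale.

**Theorem 5.2.** *Fix a regular $F$ and a load $\ell>0$. Let $k\to\infty$, with $n=n(k)>\max\{1,\ell\}\,k$ and $q=\ell k/n$.*

1. *If $\log n=o(k\log k)$, there are DSIC, MMIC, 1-resistant mechanisms with positive expected miner revenue and a $1-o(1)$ fraction of the optimal welfare.*
2. *If $\log n=\omega(k\log k)$, every DSIC, 1-resistant mechanism has an $o(1)$ fraction of the optimal welfare.*

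*Proof.* **Part 1.** Let $r^*$ be the least $r\ge0$ with $\ell(1-F(r))\le1$. The $k$ largest values sum to at most $kr^*+\sum_i(v_i-r^*)^+$. So the optimal welfare is at most $\ell k\int_{r^*}^1v\,dF$.

Fix $r\in(r^*,1)$. By Chebyshev's inequality, with probability $1-o(1)$ a given user has fewer than $k$ rivals with value at least $r$. So including all eligible bids whenever they fit gives welfare $(1-o(1))\,\ell k\int_r^1v\,dF$. Proposition 5.1 applies for large $k$ and attains at least this much. Letting $r$ decrease to $r^*$ slowly enough proves Part 1. The same estimates show that the optimal welfare is $\Theta(k)$ for any $n(k)$.

**Part 2.** By Lemma 3.5(2), honest play is $\psi$-optimal for one member, where $\psi(v)=v-th(v)$ for some $t\in[0,1]$. Let $\kappa=f_{\max}/f_{\min}$, so that
$$(1-z)/\kappa\le h(z)\le\kappa(1-z).$$

*Step 1: The revenue from one bid.* Take a.e. profile $\mathbf s$ of at most $n-1$ other bids. Let $\nu$ be the measure on $[0,1]$ with $\nu([0,v])=x_i(v,\mathbf s)$ for a.e. $v$, and no atom at $1$. By Myerson's lemma, $p_i(v,\mathbf s)=\int_{[0,v]}z\,d\nu$ a.e.

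Both $R-p_i$ and $-\int_{[0,v]}\psi\,d\nu$ support $x_i$. By Lemma 3.6, $R(v,\mathbf s)-t\int_{[0,v]}h\,d\nu$ is a.e. constant in $v$. By (Fake), and by (Omit) applied to the member's own bid, $|R(v,\mathbf s)-R(\mathbf s)|\le v$ a.e. If $t>0$, then $\psi<0$ near zero, so (Replace) gives $\nu(\{0\})=0$. Letting $v\to0$ identifies the constant:
$$R(v,\mathbf s)-R(\mathbf s)=t\int_{[0,v]}h\,d\nu\quad\text{a.e.}\tag{9}$$

*Step 2: Revenue is small.* Let $\rho_N$ be the expected revenue from $N$ independent bids drawn from $F$. By (9), it is nondecreasing for $N\le n$. We claim that for every $\sigma>0$ and $N<n$,
$$\rho_N\le2\kappa^2\sigma N+k\Big(\frac{N+1}{n+1}\Big)^\sigma.\tag{10}$$
If $t\le2\kappa\sigma$, this holds because each bid adds at most $t\kappa$ to the revenue.

Otherwise, let $\varepsilon=\kappa\sigma/t<\frac12$. Lower by $\varepsilon$ each bid that exceeds $1-\varepsilon$, one at a time. All intermediate profiles have densities, so (9) applies. Each change reduces the revenue by at most $2t\kappa\varepsilon=2\kappa^2\sigma$. Writing $\tilde\rho_m$ for the expected revenue from $m$ modified bids, we get $\rho_N\le\tilde\rho_N+2\kappa^2\sigma N$.

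For $z\le1-\varepsilon$, we have $th(z)\ge\sigma\ge\sigma z$. So on modified profiles, (9) gives $R(\mathbf b)-R(\mathbf b_{-i})\ge\sigma p_i(\mathbf b)$. Averaging over $i$ and using $\sum_ip_i\ge R$,
$$\tilde\rho_m-\tilde\rho_{m-1}\ge\frac\sigma m\,\tilde\rho_m\qquad(1\le m\le n).$$
Thus $\tilde\rho_{m-1}\le e^{-\sigma/m}\tilde\rho_m$. Since $\tilde\rho_n\le k$ and $\sum_{m=N+1}^n\frac1m\ge\ln\frac{n+1}{N+1}$, we obtain (10).

*Step 3: Small revenue cannot deter omission.* For $z\le v$, we have $h(v)\le\kappa^2h(z)$. So by (9), a user's utility is a.e. bounded as follows:
$$b_ix_i-p_i=D_i+th(b_i)x_i\le D_i+\kappa^2R=W_{\{i\}}+(\kappa^2-1)R.$$
Let $1\le M\le N\le n$. By (Omit), the expectation of $W_{\{i\}}$ over $M$ bids from $F$ is at most its expectation over $N$ such bids. The latter is at most $k/N+\rho_N$, because $D_i\le x_i$. So a user among $M$ active users has expected utility at most $k/N+\kappa^2\rho_N$.

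By Markov's inequality, she has at least $N$ active rivals with probability at most $\ell k/N$. Therefore
$$\int U\,dF\le\frac{(\ell+1)k}N+\kappa^2\rho_N .$$

Fix a positive integer $B$. Take $N=Bk$ and $\sigma=2\ln k/\ln\frac{n+1}{N+1}$. The second term of (10) is then $1/k$, and the first tends to zero because $\log n=\omega(k\log k)$. So $\limsup\int U\,dF\le(\ell+1)/B$ for every $B$, and hence $\int U\,dF\to0$.

Finally, $\int U\,dF=\int_0^1X(1-F)\,dv$. Splitting the integral at $1-F(v)=\eta$ gives $\int X\,dF\le\eta+(f_{\max}/\eta)\int U\,dF$ for every $\eta\in(0,1)$. The welfare is therefore at most $\ell k\int X\,dF=o(k)$. ∎

**Remark 5.3.** Resisting one *trusting* colluder is the case $t=0$. Then (9) gives zero revenue, and Step 3 with $N=n$ gives $\int U\,dF\le k/n$. These are the two barriers of Chung & Shi [4]. So a constant fraction of the optimal welfare requires $n=O(k)$ under trust, while Proposition 5.1 allows $n=e^{\Theta(k\log k)}$ without it. By Theorem 4.2, a second colluder brings the limit back to $n=O(k)$.

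## Appendix A: Ex-Post Collusion with a Known Set of Bidders

Here $q=1$, and $n$ is fixed and known to the collusion. Call a contract an *ex-post collusion* if, at every profile in $[0,1]^n$:

- truthful reporting is optimal for each member and gives her nonnegative utility;
- the miner cannot gain by replacing coordinates by $0$ and appending fake bids.

These are the formal conditions of [7], with coins allowed. The miner cannot take over the coordinate of an absent user. That ability appears in Example II of [7], and the theorem below does not cover it.

**Theorem A.1.** *Let $q=1$ and $n\ge2$, and let $F$ be regular. Suppose a DSIC mechanism includes some lone bid $v_0<1$ with positive probability, and admits no profitable ex-post collusion with at most two members. Then there is a function $\hat x\le k/n$ such that $x_i(\mathbf b)=\hat x(b_i)$ for a.e. $\mathbf b\in(0,1]^n$. In particular, if $n>k$ and the mechanism is deterministic, it almost surely includes nobody.*

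*Proof.* **Implementation.** Take a monotone contract with $L\ge0$. It already satisfies the members' conditions. Have it discard appended bids. For every coordinate $j$ that equals $0$, have the miner pay a fine larger than $\sup Z-\inf Z$ to a fixed member other than $j$, if there is one.

A member's income from fines does not depend on her own report, and almost surely no fine is paid. Any omission that triggers a fine hurts the miner. The only remaining omission is that of a sole member, which does not help since $Z(v,\mathbf s)\ge Z(0,\mathbf s)$. So we obtain an ex-post collusion with the same expected utilities.

By Lemma 3.5(2), honest play is therefore $\psi_\lambda$-optimal for one member and $\psi_{\lambda'}$-optimal for two, for some $\lambda,\lambda'\in[0,1]$.

**The two weights agree.** For $a\in\mathbb R$, let
$$H(a)=\sup_{\mathbf b}\big(a\,x_1(\mathbf b)-\beta(\mathbf b)\big),$$
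where $\mathbf b$ ranges over all finite bid vectors. This is the supremum of the scores that a member of weight $a$ can obtain using only her own bid and fake bids. The function $H$ is finite and convex, and it vanishes for $a\le0$. Also $H(1)\ge(1-v_0)x(v_0)>0$.

Apply both optimality conditions to a countable family of such moves whose pairs $(x_1,\beta)$ are dense among all attainable pairs. For a.e. $v$ and every $\varepsilon>0$, we find a profile $\mathbf b$, with $b_1=v$ and all other bids below $\varepsilon$, at which all these inequalities hold. Each of the other users adds at most $\varepsilon$ to either honest score. So
$$H(a)\le a\,x_1(\mathbf b)-\beta(\mathbf b)+n\varepsilon\qquad\text{for }a\in\{\psi_\lambda(v),\psi_{\lambda'}(v)\}.$$
The affine function $a\mapsto ax_1(\mathbf b)-\beta(\mathbf b)$ lies below $H$ everywhere. Letting $\varepsilon\to0$, convexity shows that $H$ is affine between $\psi_\lambda(v)$ and $\psi_{\lambda'}(v)$, for a.e. $v$.

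Suppose $\lambda<\lambda'$, as the opposite case is symmetric. Fix $a\in[0,1)$. Since $\psi_\lambda(0)<0$ and $\psi_\lambda(1)=1$, some $v_1\in(0,1)$ has $\psi_\lambda(v_1)=a<\psi_{\lambda'}(v_1)$. For all $v$ slightly below $v_1$, we have $\psi_\lambda(v)<a<\psi_{\lambda'}(v)$.

So $H$ is affine near every point of $[0,1)$, including $0$. As it vanishes on the negative axis, it vanishes on $[0,1]$. This contradicts $H(1)>0$, and so $\lambda=\lambda'$.

**Conclusion.** On profiles with $n$ bids, (Rebid) now holds for $T=\{i\}$ and $T=\{i,j\}$ with the same $\psi$. As in the first two paragraphs of the proof of Proposition 4.1, $D_i(\mathbf b)$ is a.e. a function of $b_i$ alone.

For a.e. pair $\mathbf s,\mathbf s'$ of profiles of the other bids, the function $Y(v)=\int_0^v(x_i(z,\mathbf s)-x_i(z,\mathbf s'))\,dz$ therefore satisfies (6), and so vanishes. Hence $x_i(\mathbf b)=\hat x(b_i)$ a.e. Since $\sum_i\hat x(b_i)\le k$ a.e., we may take $\hat x\le k/n$. ∎
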